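\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Lipschitz regularity with two time delays via the penalty method:\\ a Diophantine criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study autonomous problems of the calculus of variations with a delay $\tau_1$ in the unknown function, a delay $\tau_2$ in its derivative, and a constant initial function. The Lagrangian is locally Lipschitz, convex and doubling in the velocities, and superlinear in the current velocity. We prove that all minimizers of all such problems are Lipschitz if and only if $\tau_1/\tau_2$ is rational or badly approximable. For any other ratio, minimizers are Lipschitz for almost every final time. However, for a dense set of final times in $(\tau_1+2\tau_2,\infty)$, there is then a nonsmooth Lagrangian of the class whose minimizers are Lipschitz on no interval.
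\end{abstract}

\section{Introduction}

The direct method gives absolutely continuous minimizers, and these need not satisfy the Euler--Lagrange equation in integral form \cite{BM}. For autonomous problems without delay, the difficulty is removed by a theorem of Clarke and Vinter: minimizers are Lipschitz \cite{CV}; see also \cite{AAB,DF}. The reason is conservation of energy, which comes from reparametrizing time.

For problems with one delay, conditions of DuBois--Reymond and Noether type are studied in \cite{DKM,FOT,FT,SMT}. Benharrat and Torres \cite{BT} observed that the unknown function and its derivative need not have the same delay, and obtained the Euler--Lagrange equations for two different delays. They bound the Lagrangian and its derivatives by functions of time alone, which excludes the coercive Lagrangians of existence theory. To use their equations for coercive problems, one would like a theorem of Clarke--Vinter type. Here different delays cause a real obstacle: a reparametrization that commutes with two incommensurate shifts is a translation.

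In this paper we determine the delays for which such a theorem holds. We consider autonomous, locally Lipschitz, convex and superlinear Lagrangians with a doubling condition in the velocities, and constant initial functions. In this class, minimizers are always Lipschitz if and only if the ratio of the delays is rational or badly approximable (Theorem~\ref{thm:main}). Thus the Clarke--Vinter theorem extends to the ratio $\sqrt2$, but not to the ratio $e$, nor to almost any ratio. When it fails, so does Tonelli's partial regularity. Without delays, dense singular sets were obtained in \cite{G,GP} for time-dependent Lagrangians that are merely continuous, while local Lipschitz continuity rules them out \cite{CV}.

Section~\ref{sec:cv} formulates the problem and defines a null set of exceptional final times. In Section~\ref{sec:pen} we penalize the final time, prove that the penalty is exact, and obtain Lipschitz regularity for all nonexceptional final times (Theorem~\ref{thm:reg}). Singular minimizers are constructed in Section~\ref{sec:sing} (Theorem~\ref{thm:sing}). Section~\ref{sec:conc} contains conclusions and the questions left open.

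\section{Calculus of variations with two time delays}
\label{sec:cv}

Given $\tau_1,\tau_2,T>0$ and $\theta,\alpha\in\R^N$, we consider the problem
\begin{equation}
\label{P}\tag{$\mathcal P$}
\begin{gathered}
\min\ J(x)=\int_0^T L\bigl(x(t),x(t-\tau_1),\dot x(t),\dot x(t-\tau_2)\bigr)\,dt,\\
x(t)=\theta\ \text{ for } t\le0,\qquad x(T)=\alpha,
\end{gathered}
\end{equation}
over absolutely continuous $x$. We write $L=L(a,v)$ with $a\in\R^{2N}$ and $v=(b,\bar b)\in\R^{2N}$. The integrand is denoted by $L[x](t)$, and $\partial_1L,\dots,\partial_4L$ are the gradients in the four arguments. Our assumptions are:
\begin{itemize}
\item[$(A_1)$] $L$ is locally Lipschitz, and convex in $v$;
\item[$(A_2)$] $L(a,v)\ge\Theta(|b|)\ge0$, where $\Theta(r)/r\to\infty$ as $r\to\infty$;
\item[$(A_3)$] on each bounded set of $a$ there is $C$ such that $L(a,2v)\le C(1+L(a,v))$ for all $v$.
\end{itemize}
Under $(A_1)$ and $(A_2)$, minimizers exist by the direct method. The doubling condition $(A_3)$ does not bound the derivatives of $L$ in $a$. It is automatic when $L$ is a polynomial of bounded degree $d$ in $v$. Indeed, $p(s)=L(a,sv)$ is then a nonnegative convex polynomial, so $p(2)\le C_d\max_{[0,1]}p=C_d\max\{p(0),p(1)\}$.

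Rescaling time, we assume from now on that
$$
\tau_2=1,\qquad \tau_1=\omega .
$$
Let $\T=\R/\Z$, let $\equiv$ denote equality in $\T$, and let $\|\cdot\|$ be the distance to $\Z$. An irrational $\omega$ is \emph{badly approximable} if $\inf_{q\ge1}q\|q\omega\|>0$. Equivalently, the denominators $q_k$ of its convergents have bounded ratios $q_{k+1}/q_k$.

\begin{definition}[Exceptional final time]
Put $d_q(T)=\min_{|n|\le q}\|T-n\omega\|$. The time $T$ is \emph{exceptional} if $\omega$ is irrational, $T>1+\omega$, $T\notin\Z+\Z\omega$, and $q_k\,d_{q_k}(T)\to0$.
\end{definition}

\begin{lemma}
\label{lem:dio}
The exceptional times form a null set. If $\omega$ is badly approximable, there are none.
\end{lemma}

\begin{proof}
The set $\{T\in\T: q\,d_q(T)\le\eps\}$ has measure at most $6\eps$, and Fatou's lemma gives the first claim. Let $\omega$ be badly approximable, let $q_kd_{q_k}(T)\to0$, and let $n_k$ attain $d_{q_k}(T)$. Then $|n_{k+1}-n_k|=O(q_k)$ and $\|(n_{k+1}-n_k)\omega\|=o(1/q_k)$. Hence $n_k$ is eventually constant, and $T\in\Z+\Z\omega$.
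\end{proof}

The Clarke--Vinter theorem \cite{CV} reads as follows. If $\Lambda(x,\dot x)$ is locally Lipschitz, convex in $\dot x$, and bounded below by a superlinear function of $|\dot x|$, then every minimizer of $\int\Lambda$ with fixed endpoints is Lipschitz. The usual stacking of intervals reduces two cases to it.

\begin{proposition}
\label{prop:stack}
Assume $(A_1)$ and $(A_2)$. If $\omega$ is rational or $T<1+\omega$, then every minimizer of \eqref{P} is Lipschitz.
\end{proposition}

\begin{proof}
Only finitely many points can be reached from $0$ and $T$ by steps $\pm1$, $\pm\omega$ inside $[0,T]$. This is clear for rational $\omega$. Otherwise, modulo $1+\omega$, each step is the irrational rotation by $\pm1$, whose orbits enter the gap $(T,1+\omega)$ in both directions.

These points cut $[0,T]$ into cells. Translation by $-1$ or $-\omega$ takes a cell onto a cell or into $(-\infty,0]$. Regard the restrictions of a minimizer to the cells of one given length as the components of a single arc. This arc minimizes, with fixed endpoints, an autonomous integral without delay to which the Clarke--Vinter theorem applies.
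\end{proof}

In the remaining cases we use reparametrizations that commute with the delay of the derivative only. Let $L$ be $C^1$, and let $x$ be Lipschitz on $(-\infty,S]$ and constant for $t\le0$. Define on $\T$ the \emph{energy} and the \emph{flux}
\begin{equation}
\label{EF}
\begin{split}
E(t)&=\sum_{s\equiv t,\ 0<s<S}\bigl(\langle\partial_3L[x](s),\dot x(s)\rangle+\langle\partial_4L[x](s),\dot x(s-1)\rangle-L[x](s)\bigr),\\
F(t)&=\sum_{s\equiv t,\ 0<s<S}\langle\partial_2L[x](s),\dot x(s-\omega)\rangle .
\end{split}
\end{equation}

\begin{lemma}
\label{lem:inner}
Let $\xi$ be smooth and $1$-periodic, with $\xi(0)=0$. Put $\phi_\eps(t)=t+\eps\xi(t)$ and $x_\eps=x\circ\phi_\eps^{-1}$. Then
$$
\frac{d}{d\eps}\Big|_{\eps=0}\int_0^{\phi_\eps(S)}L[x_\eps]\,dt=\int_\T\bigl(-E\dot\xi+(F-F(\cdot+\omega))\xi\bigr)dt .
$$
\end{lemma}

\begin{proof}
Since $\phi_\eps(t-1)=\phi_\eps(t)-1$, the integral equals
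$$
\int_0^S L\Bigl(x(t),\,x\bigl(\phi_\eps^{-1}(\phi_\eps(t)-\omega)\bigr),\,\frac{\dot x(t)}{\dot\phi_\eps(t)},\,\frac{\dot x(t-1)}{\dot\phi_\eps(t)}\Bigr)\dot\phi_\eps(t)\,dt .
$$
The derivative of $\phi_\eps^{-1}(\phi_\eps(t)-\omega)$ at $\eps=0$ is $\xi(t)-\xi(t-\omega)$. Dominated convergence gives the formula.
\end{proof}

\section{Lipschitz regularity via the penalty method}
\label{sec:pen}

Assume $(A_1)$--$(A_3)$, let $\omega$ be irrational, and let $\bar x$ be a minimizer, extended by $\alpha$ after $T$. We make two reductions. After adding a constant to $L$, we may suppose that $\Theta(0)=0$ and that $\Theta'$ is concave and increases from $0$ to $\infty$. Then $\Theta$ is convex and $\Theta(2r)\le4\Theta(r)$. Next, arcs of bounded cost are uniformly bounded, so we may compose $L$ with the projection of $a$ onto a large ball. All bounds on $L$ are then uniform in $a$.

\begin{lemma}
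\label{lem:approx}
There are smooth Lagrangians $L_k$, convex in $v$, with the following properties.
\begin{enumerate}
\item $(A_2)$ and $(A_3)$ hold uniformly in $k$. For bounded $v$, $L_k$ and $\partial_aL_k$ are bounded uniformly in $k$.
\item $|\nabla L_k|\le C_k(1+|v|)$, and $\int_0^TL_k[\bar x]\le J(\bar x)+1/k$.
\item If $x_k=\theta$ for $t\le0$ and $\dot x_k\to\dot x$ weakly in $L^1(0,S)$, then $\int_0^SL[x]\le\liminf\int_0^SL_k[x_k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell_k(a,v)=\inf_w\{L(a,w)+k|v-w|\}$. These functions are convex and $k$-Lipschitz in $v$, increase to $L$, and satisfy $(A_3)$ uniformly. Only $|w|\le2|v|+C$ matters in the infimum. So they are Lipschitz in $a$ for bounded $v$, uniformly in $k$.

Let $L_k$ be the mollification in $(a,v)$ of $\max\{\ell_k,\Theta(|b|)\}$ by an even kernel of radius at most $1/k$. Condition $(A_2)$ survives by Jensen's inequality. Condition $(A_3)$ survives by convexity, because $2v-y$ is the midpoint of $4(v-y)$ and $2y$. The gradient bound follows from $0\le\max\{\ell_k,\Theta\}-\Theta\le C+k|v|$ and $\Theta'(r)\le C(1+r)$. The bound at $\bar x$ holds for a small enough radius, by dominated convergence.

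For $k\ge m$, $L_k$ dominates a mollification of $\ell_m$. These mollifications tend to $\ell_m$ locally uniformly and have uniform linear growth. Since the $\dot x_k$ are equi-integrable, Tonelli's semicontinuity theorem gives $\int\ell_m[x]\le\liminf\int L_k[x_k]$. Let $m\to\infty$.
\end{proof}

We free the final time and penalize its deviation from $T$:
\begin{equation}
\label{Pkc}\tag{$\mathcal P_{k,c}$}
\begin{gathered}
\min\ \int_0^S\bigl(L_k[x]+\kappa|x-\bar x|^2\bigr)dt+c\,|S-T|,\\
T/2\le S\le2T,\qquad x(t)=\theta\ \text{ for }t\le0,\qquad x(S)=\alpha .
\end{gathered}
\end{equation}
Here $c$ is large, and $c=\infty$ means that $S=T$ is imposed. Solutions $(S,x)$ exist by the direct method and have cost at most $J(\bar x)+1$. Hence $\dot x$ is bounded in $L^1$, and $T/2<S<2T$. We fix $\kappa>0$ so small that this bound implies $\kappa|x-\bar x|^2\le1$ and $2\kappa\int|x-\bar x||\dot x|\le1$.

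\begin{proposition}
\label{prop:pen}
Let $(S,x)$ solve \eqref{Pkc}.
\begin{enumerate}
\item $c|S-T|\to0$ as $k,c\to\infty$. Along any sequence with $k\to\infty$ and $S=T$, we have $x\to\bar x$ uniformly.
\item $x$ is Lipschitz. Define $E,F$ by \eqref{EF} with $L_k$, and add a suitable fixed constant to $E$. Then $E\ge0$ and $\int_\T E\le C_0$. If $E(t)\le\lambda$, then $|\dot x(s)|\le M(\lambda)$ for all $s\equiv t$. Moreover,
\begin{equation}
\label{K}
1+2\int_{\{E\le\lambda\}}|F|\,dt\le K(\lambda).
\end{equation}
The positive constants $C_0$, $M(\lambda)$, $K(\lambda)$ do not depend on $k$ or $c$.
\item There are $G\in L^1(\T)$ and $\nu,\nu'\in\R$ such that
\begin{equation}
\label{balance}
dE=\bigl(F(t+\omega)-F(t)+G(t)\bigr)dt+\nu'\delta_0-\nu\delta_S,\qquad \int_\T|G|\le1,\quad|\nu-\nu'|\le1 .
\end{equation}
We have $|\nu|\le c+1$, and $|\nu|\ge c-1$ if $S\ne T$.
\end{enumerate}
\end{proposition}

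\begin{proof}
1) In both cases $S\to T$, and the derivatives are equi-integrable. Any limit arc is admissible for \eqref{P}, so it costs at least $J(\bar x)$. Item 3 of Lemma~\ref{lem:approx}, applied on every $[0,T-\eps]$, gives $\liminf\int_0^SL_k[x]\ge J(\bar x)$. The total cost is at most $J(\bar x)+1/k$, so both penalty terms tend to zero.

2) By the gradient bound we may differentiate the cost under Lipschitz variations of $x$. It follows that $p(s)=\partial_3L_k[x](s)+\partial_4L_k[x](s+1)$ is absolutely continuous, where terms at times beyond $S$ are omitted. Fix $t$, and regard $\sum_{s\equiv t}L_k[x](s)$ as a function $\Lambda$ of $V=(\dot x(s))_{s\equiv t}$. It is convex and superlinear, and its gradient at $V$ is $(p(s))_{s\equiv t}$. Hence $V$ is bounded, and $x$ is Lipschitz.

Before the constant is added, $E=\langle\nabla\Lambda(V),V\rangle-\Lambda(V)$. Convexity gives
$$
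-\Lambda(0)\le E\le\Lambda(2V),\qquad \Lambda(V)/|V|\le\Lambda(V/|V|)+E^+\quad\text{if }|V|\ge1 .
$$
With $(A_3)$ and $(A_2)$, these give $C_0$ and $M(\lambda)$. Where $E(t)\le\lambda$, the factors $\partial_2L_k$ in $F(t)$ are uniformly bounded, and the other factors are bounded in $L^1$. This is \eqref{K}.

3) Let $G(t)=2\kappa\sum_{s\equiv t}\langle x(s)-\bar x(s),\dot x(s)\rangle$. Under the variation of Lemma~\ref{lem:inner}, the integral in \eqref{Pkc} has derivative
$$
\mathcal D(\xi)=\int_\T\bigl(-E\dot\xi+(F-F(\cdot+\omega)-G)\xi\bigr)dt+\kappa|\alpha-\bar x(S)|^2\xi(S).
$$
By minimality, $\mathcal D(\xi)$ is a multiple of $\xi(S)$. The factor can be taken of modulus at most $c$, and of modulus $c$ if $S\ne T$. This holds whenever $\xi(0)=0$, which gives \eqref{balance}. Integration over $\T$ gives $\nu'=\nu-\int G$.
\end{proof}

The flux is controlled only where the energy is small. We therefore carry the energy in excess of a level $\lambda\ge4C_0$ along the orbits of the rotation, as one carries the backlog of a queue. The construction is that of Loynes \cite{Loynes}. Take $E$ right-continuous, and put
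$$
Q(t)=\sup_{n\ge0}\sum_{i=0}^{n-1}\bigl(E(t+i\omega)-\lambda\bigr),\qquad D(t)=E(t)+Q(t+\omega)-Q(t).
$$
The averages of $E$ along orbits converge uniformly to $\int E<\lambda$, so only finitely many $n$ matter. Thus $Q$ and $D$ are piecewise absolutely continuous. We write $\dot D$ for the derivative between the jumps, and $[D](t)$ for the jump at $t$.

\begin{lemma}
\label{lem:queue}
\begin{enumerate}
\item $0\le D\le\lambda$, $\int_\T D\le C_0$, and $\int_\T|\dot D|\le K(\lambda)$.
\item $[D](t)+[Q](t)=[E](t)+[Q](t+\omega)$, and $[D](t)\,[Q](t)\ge0$. In particular, $\sum|[D]|\le2|\nu|+1$.
\item If $D$ has total variation at most $V$, with $V\ge\lambda$, then $E\le\lambda$ and $Q=0$ on an open arc of length $\lambda/(2V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $X=E+Q(\cdot+\omega)\ge E$, we have $Q=(X-\lambda)^+$ and $D=\min\{X,\lambda\}$. This gives item 2 and the first two claims of item 1. It also shows that $E<\lambda$ and $Q=0$ on $A=\{D<\lambda\}$.

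Outside $A$, $\dot D=0$ almost everywhere. If $t\in A$ first returns to $A$ after $n$ rotations, then
$D(t)=\sum_{i<n}E(t+i\omega)-(n-1)\lambda$. By \eqref{balance}, for almost every such $t$,
$$
\dot D(t)=F(t+n\omega)-F(t)+\sum_{i<n}G(t+i\omega).
$$
All values of $F$ outside $A$ have cancelled. The return map preserves measure on $A$, and the orbit segments between returns are disjoint. Hence $\int|\dot D|\le2\int_A|F|+\int|G|\le K(\lambda)$.

By the coarea formula, there is $\mu\in(\lambda/2,\lambda)$ such that $\{D\le\mu\}$ consists, up to a null set, of at most $V/\lambda$ arcs. Its measure is at least $1-2C_0/\lambda\ge1/2$. This gives item 3.
\end{proof}

One such arc is enough to bound the energy everywhere.

\begin{lemma}
\label{lem:arc}
Let $E\ge0$ satisfy $dE=\mu(\cdot+\omega)-\mu+\sigma$ for finite signed measures $\mu,\sigma$ on $\T$, and let $I$ be an open arc. If $\int E$, $|\sigma|(\T)$, $|\mu|(I)$ and $1/|I|$ are at most $B$, then $E$ is bounded in terms of $B$ and $\omega$.
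\end{lemma}

\begin{proof}
Let $m=\mu(\T)$ and let $\Psi$ be a right-continuous primitive of $\mu-m\,dt$. Then $|E-\Psi(\cdot+\omega)+\Psi|\le2B$, so $\Psi(t+\omega)\ge\Psi(t)-2B$. There is $n=n(B,\omega)$ such that every forward or backward orbit visits each third of $I$ within $n$ steps. On $I$, we have $|\Psi(t')-\Psi(t)+m(t'-t)|\le B$. Following an orbit from the first third to the last, and one from the last to the first, we get $|m||I|/3\le(2n+1)B$. So the oscillation of $\Psi$ on $I$ is bounded. Following orbits to $I$ in both directions bounds its oscillation on $\T$, and hence bounds $E$.
\end{proof}

\begin{theorem}[Lipschitz regularity]
\label{thm:reg}
If $(A_1)$--$(A_3)$ hold and $T$ is not exceptional, then every minimizer of \eqref{P} is Lipschitz.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:stack}, we may assume that $\omega$ is irrational and $T\ge1+\omega$. By Proposition~\ref{prop:pen}, it suffices to find one $c$ such that, for all large $k$, we have $S=T$ and a bound on $E$ independent of $k$.

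\emph{Case 1: $T\notin\Z+\Z\omega$.} There are $\gamma\in(0,1]$ and arbitrarily large denominators $q$ with $d_q(T)\ge\gamma/q$. Put
$$
\lambda=80C_0/\gamma,\qquad K=K(\lambda),\qquad c=\lambda q/20=4C_0q/\gamma .
$$
Let $q$ and $k$ be large. Since $c|S-T|\to0$, we have $d_q(S)\ge d:=\gamma/(2q)$. The variation of $D$ is at most $2c+3+K\le\lambda q/8$. So $E\le\lambda$ and $Q=0$ on an open arc $I$ of length $4/q$. Any $q$ consecutive points of an orbit meet $I$, because $|\omega-p/q|<q^{-2}$ for the convergent $p/q$.

By item 2 of Lemma~\ref{lem:queue}, the jumps of $D$ and $Q$ therefore lie in
$$
Z_0=\{-i\omega:0\le i<q\}\quad\text{and}\quad Z_S=S+Z_0 .
$$
These sets are at distance at least $d$, and neither contains $\omega$ or $S+\omega$. The same item then shows that the jumps of $D$ on $Z_0$ have one sign and sum $\nu'$, and that those on $Z_S$ have one sign and sum $-\nu$. One of the two sums is at least $|\nu|-1$. Let $\chi$ be the minimum of $d$ and the distance to the other set. Then
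$$
C_0\ge\int_\T D\ge-\int_\T D\dot\chi=\int_\T\chi\,dD\ge d\,(|\nu|-1-K).
$$
Hence $|\nu|\le c/2+1+K<c-1$, and so $S=T$. Now fix $q$. Lemma~\ref{lem:arc}, with $\mu=F\,dt$, bounds $E$ independently of $k$.

\emph{Case 2: $T\equiv n\omega$.} Take $c=\infty$ and $\lambda=4C_0$. Let $Z$ be the orbit segment from $0$ to $n\omega$, and write it as $\{t_0,t_0+\omega,\dots,t_0+|n|\omega\}$. Outside $Z$,
$$
|[D](t)|+|[Q](t)|=|[Q](t+\omega)|.
$$
There are finitely many jumps, so they all lie in $Z$ or at the points $t_0-i\omega$, $i\ge1$. At the latter, $\sum|[D]|\le|[Q](t_0)|$. Summation over $Z$ gives $[Q](t_0)=\nu'-\nu-\sum_Z[D]$, and each jump of $D$ has size at most $\lambda$. Thus the variation of $D$ is at most $2(|n|+1)\lambda+1+K(\lambda)$, whatever $\nu$ is.

So $E\le\lambda$ on an arc $I$ that avoids $Z$ and has length independent of $k$. Finally, $\delta_0-\delta_{n\omega}=\mu_0(\cdot+\omega)-\mu_0$ for a measure $\mu_0$ on $Z$. Apply Lemma~\ref{lem:arc} with $\mu=F\,dt+\nu\mu_0$.
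\end{proof}

\begin{corollary}[Euler--Lagrange and DuBois--Reymond conditions]
\label{cor:EL}
Under the assumptions of Theorem~\ref{thm:reg}, let $L$ be $C^1$ and let $x$ be a minimizer. Then the expression in braces below is absolutely continuous on $[0,T]$, and
$$
\frac{d}{dt}\bigl\{\partial_3L[x](t)+\partial_4L[x](t+1)\bigr\}=\partial_1L[x](t)+\partial_2L[x](t+\omega),
$$
where terms at times beyond $T$ are omitted. Moreover, $E(t)-\int_t^{t+\omega}F$ is constant almost everywhere on each component of $\T\setminus\{0,T\}$.
\end{corollary}

\begin{proof}
Since $x$ is Lipschitz, $J$ can be differentiated under the integral sign, which gives the first statement. The second is Lemma~\ref{lem:inner} with $\xi(0)=\xi(T)=0$.
\end{proof}

\section{Singular minimizers}
\label{sec:sing}

In this section $\omega$ is irrational and not badly approximable. We construct an arc that is fast on families of short windows, arranged in levels. Penalties oblige the windows of one level to be traversed together. Since these windows include one at $0$ and one at $T$, their timing is rigid. This rigidity leaves no time to slow down the next level.

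\subsection{The final time and the windows}

Fix $\omega+2<T_*<T^*$. There is a sign $\varsigma$ such that $\varsigma q\omega\equiv d$ has solutions with $q$ arbitrarily large, $d>0$, and $qd$ arbitrarily small. Choose an integer $n_1$ of sign $\varsigma$, with $|n_1|>\max\{500,T^*/\omega\}$, and $T_1\equiv n_1\omega$ in $(T_*,T^*)$. We shall put $n_{j+1}=n_j+\varsigma q$ and $T_{j+1}=T_j+d$, with $q\ge3|n_j|$. Let
\begin{gather*}
r_j=4|n_j|\lceil T^*+1\rceil\ \ge1000\cdot2^j,\qquad g_j=\tfrac12\min_{0<n\le3|n_j|}\|n\omega\|,\\
v_{-1}=v_0=0,\qquad u_j=r_{j+1}r_j^3(1+v_{j-1}),\qquad v_j=u_j\,r_j^{3r_j}.
\end{gather*}
Once $n_1,\dots,n_j$ are fixed, $v_j$ grows only \emph{linearly} in $q$. So $v_jd$ can be made as small as we wish. We can therefore arrange that $T=\lim T_j<T^*$, and that $\eps_j=T-T_j$ satisfies
\begin{equation}
\label{small}
r_j^3v_j\eps_j\le\min\{g_j,\eps_{j-1}\},\qquad\text{where }\eps_0=1 .
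\end{equation}
For $j\ge2$ it suffices to take $2r_j^3v_jd\le\min\{g_j,T_j-T_{j-1}\}$. Numbers $T$ of this kind also occur in Veech's nonergodic skew products \cite{Veech}.

\begin{definition}[Windows]
The \emph{roots} of level $j$ are $[0,\eps_j]$ and $[T_j,T]$. A \emph{step} replaces an interval $W$ by $W-\omega$ or $W+1$, provided that the result lies in $[0,T]$ and is not the \emph{forbidden} interval $[T_j-1,T-1]$. The \emph{windows} of level $j$ are the intervals obtained from a root by steps, at most $2|n_j|$ of which are subtractions. The \emph{depth} of a window is the least number of steps, through windows, that lead to it from a root.
\end{definition}

\begin{lemma}
\label{lem:win}
\begin{enumerate}
\item There are at most $r_j$ windows of level $j$. They are at distance at least $g_j$ from each other and from $T-1$. No step from a window leads to $[T_j,T]$.
\item Some window of level $j$ is reached from both roots. Each subinterval of $[0,T]$ contains windows of all large levels.
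\item If $[e,e']$ is a window of level $j$, then $[e,e+\eps_l]$ and $[e'-\eps_l,e']$ are windows of level $l$ for all $l>j$. Hence any two windows are nested or disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
The left endpoints are congruent to $n\omega$, with $\min\{0,n_j\}-2|n_j|\le n\le\max\{0,n_j\}$. Together with the definition of a step, this gives item 1.

Let $e_0\in\{0,T_j\}$ and $T/\omega<m\le2|n_j|$. We claim that every $t\in[0,T_j]\setminus\{T_j-1\}$ with $t\equiv e_0-m\omega$ is a left endpoint. Starting at $e_0$, subtract $\omega$ when possible, and otherwise add $1$, until $m$ subtractions are made. At least one addition occurs, and from then on all points are below $\omega+1<T_j-1$. We end at the representative of $t$ in $[0,1)$. Further additions reach $t$, unless $t=T_j$, which belongs to a root. This proves the claim. Item 2 follows, the common window having left endpoint congruent to $(\min\{0,n_j\}-|n_j|)\omega$ in $[0,1)$.

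For item 3 we may take $l=j+1$. Neither interval is forbidden, since $e'\ne T-1$ and $|n_l|>3|n_j|$. Suppose that $[e,e']$ is obtained with $m$ subtractions. If it comes from $[0,\eps_j]$, the same steps give $[e,e+\eps_l]$, and $e'-\eps_l\equiv(n_l-n_j-m)\omega$. If it comes from $[T_j,T]$, they give $[e'-\eps_l,e']$, and $e\equiv(n_j-m)\omega$. In each case the remaining left endpoint is congruent to $e_0-m'\omega$, with $e_0\in\{0,T_l\}$ and $m'\in\{|n_j|+m,\ |n_l|-|n_j|+m\}$. The claim applies at level $l$.
\end{proof}

\subsection{The arc and the Lagrangian}

Give a window $W$ of level $j$ and depth $i$ the speed $v(W)=v_jr_j^{-3i}\in[u_j,v_j]$. The unknown is $x=(w,z^1,z^2,y^1,y^2)\in\R^5$, and \emph{superscripts are read modulo $2$}. Let $\zeta^i:\R\to\R$ vanish at $0$ and have derivative
$$
\dot\zeta^i(t)=\sup\bigl(\{1\}\cup\{v(W): t\in W,\ W\text{ a window whose level has the parity of }i\}\bigr).
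$$
This is locally integrable by \eqref{small}, and $(\zeta^i)^{-1}$ is $1$-Lipschitz. Define $\bar x$ by
$$
\bar w(t)=t^+,\qquad\bar z^i(t)=\zeta^i(t^+),\qquad\bar y^i(t)=\bar z^i(t-1),
$$
and take $\theta=0$, $\alpha=\bar x(T)$. Let $U_k$ be the union of the windows of levels $k+2,k+4,\dots$, so that $U_k=\{\dot\zeta^k>v_k\}$. Put
$$
b_j=\frac{u_j\eps_j}{40r_j^2},\qquad\rho_j=\frac{b_{j+2}}{v_j},\qquad\Sigma_j=\sum_{m\ge j}m\,r_mv_m\eps_m .
$$
From \eqref{small} and the definition of $u_j$,
\begin{equation}
\label{scales}
b_{j+1}<\eps_j\le\frac{b_j}{200},\qquad\Sigma_{j+1}\le\frac{b_j}{100},\qquad 2r_j\eps_j\le\frac{b_j}{1+v_{j-1}},\qquad|U_j|\le2r_{j+2}\eps_{j+2}.
\end{equation}
Let $\Gamma=\{(\bar x(s),\bar x(s-\omega)):0\le s\le T\}$, $\Phi_j(a)=\min\{1,\dist(a,\Gamma)/\rho_j\}$ and $\psi(s)=|s|+s^2$. Writing $\dot z_*$ for $\dot z(t-1)$, define $L=L'+L''$ by
\begin{align*}
L'&=\sum_{k\ge1}\bigl((\dot z^k-v_k)^++(\dot z_*^k-v_k)^+\bigr),\\
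L''&=\psi(\dot w-1)+\sum_{i=1}^2\bigl(\psi(\dot y^i-\dot z^i_*)+\psi((\dot z^i)^-)+\psi((\dot z_*^i)^-)\bigr)\\
&\quad+\sum_{j\ge1}\Phi_j\bigl(x(t),x(t-\omega)\bigr)\bigl((\dot z^j-v_{j-2}/4)^++(\dot z_*^j-v_{j-2}/4)^+\bigr).
\end{align*}
The sums are finite for bounded velocities, so $(A_1)$ holds. The function $L$ is superlinear in $\dot w$, $\dot z$, $\dot z_*$ and $\dot y-\dot z_*$, so $(A_2)$ holds. Let $f(s)=\sum(s-v_k)^+$, summed over $k$ of one parity. Since $v_{k+1}\ge4v_k$, we have $f(2s)\le4f(s)+2s^+$. For each velocity $s$, the terms containing the $\Phi_j$ sum to at most $s^++f(4s)$. This gives $(A_3)$. Note that $L''[\bar x]=0$ and $J(\bar x)\le2\Sigma_3$.

Let $x$ be any admissible arc of finite cost. Put $h^i=(\zeta^i)^{-1}\circ z^i$, so that $h^i=0$ for $t\le0$ and $h^i(T)=T$. Let $\varpi=2$ for $t\le T-1$ and $\varpi=1$ afterwards. Let $\sigma_k=2^{-k-2}\dot z^k$ where $0<\dot z^k\le v_k/2$, and $\sigma_k=0$ elsewhere. Define the \emph{penalty} $\Pi$, and the \emph{deficit} of a Borel set $Y\subset U_k$, by
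\begin{align*}
\Pi&=\int_0^TL''[x]+\sum_k\Bigl(\int_{\{h^k\notin U_k\}}\varpi\,(\dot z^k-v_k)^++\int_{\{h^k\in U_k\}}\sigma_k\Bigr),\\
\Delta_k(Y)&=\int_Y\varpi\,(\dot\zeta^k-v_k)-\int_{\{h^k\in Y\}}\bigl(\varpi\,(\dot z^k-v_k)^+-\sigma_k\bigr).
\end{align*}
All terms of $\Pi$ are nonnegative, $\Delta_k$ is additive, and
\begin{equation}
\label{split}
J(x)-J(\bar x)=\Pi-\sum_{k\ge1}\Delta_k(U_k).
\end{equation}
Below, $P$ is a positive number with $P\ge\Pi$. Thus $\int(\dot z^i)^-\le P$, and on $[0,T]$ we have $|w(t)-t|\le P$ and $|y^i(t)-z^i(t-1)|\le P$. We say that $h$ \emph{crosses} $[s_1,s_2]$ \emph{during} $I$ if $h(t_1)\le s_1$ and $h(t_2)\ge s_2$ for some $t_1<t_2\le T$ in $I$. We use repeatedly the identity
$\int_{t_1}^{t_2}1_B(z)\dot z\,dt=\int_{z(t_1)}^{z(t_2)}1_B$, valid for absolutely continuous $z$ and Borel $B$.

\subsection{Propagation of crossings}

\begin{lemma}
\label{lem:link}
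Let $P\ge b_{j+2}$, let $W$ be a window of level $j$, and put $\ell=r_jP/v(W)$. Let $\tau=0$, or let $W+\tau$ be a window obtained from $W$ by one step. Suppose that $h^j$ crosses $[s_1,s_2]\subset W$ during an interval $I$, with $s_2-s_1>2\ell$. Then $h^1$ and $h^2$ cross $[s_1+\ell,s_2-\ell]+\tau$ during $I+\tau$.
\end{lemma}

\begin{proof}
Call $t\in[0,T]$ \emph{exact} if $\Phi_j(x(t),x(t-\omega))<1$. Call it \emph{good} if it is exact and, in case $t+1\le T$, so is $t+1$. A time that is not good and has $\dot z^j>v_{j-2}/2$ contributes at least $\dot z^j/2$ to $L''$, at $t$ or at $t+1$. Times with $0<\dot z^j\le v_{j-2}/2$ and $h^j\in W$ are counted by $\sigma_{j-2}$. Hence
$$
\int_{\{t\text{ not good},\ h^j(t)\in W\}}(\dot z^j)^+\,dt\le(2+2^j)P\le2^{j+1}P .
$$
Put $\delta=P/v(W)\ge\rho_j$ and $n=2^{j+1}+4$. Since $\dot\zeta^j\ge v(W)$ on $W$, there are good times $t_1<t_2$ in $I$ with
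$$
h^j(t_1)\in[s_1+3\delta,s_1+n\delta],\qquad h^j(t_2)\in[s_2-n\delta,s_2-3\delta].
$$
As $n+3\le r_j$, it suffices to show that $|h^i(t+\tau)-h^j(t)-\tau|\le3\delta$ for $t=t_1,t_2$.

Since $t$ is exact, there is $s$ such that $w(t)$, $h^1(t)$, $h^2(t)$ are within $\rho_j$ of $s$, and $h^i(t-\omega)$ is within $\rho_j$ of $(s-\omega)^+$. This settles $\tau=0$ and $\tau=-\omega$. It also gives $|t-h^j(t)|\le3P$.

Let $\tau=1$. From $2\ell<\eps_j$ and \eqref{small} we get $3P\le g_j$. The window $W+1$ is at distance at least $g_j$ from $T$. So $t+1\le T$, and $t+1$ is exact, with some parameter $s'$. Then $|h^i(t+1)-s'|\le\rho_j$ and, by comparison with $y^j(t+1)$,
$$
|\zeta^j((s'-1)^+)-\zeta^j(h^j(t))|\le\rho_j+P\le2P .
$$
The point $h^j(t)$ is at least $3\delta$ from the ends of $W$. Hence $|s'-1-h^j(t)|\le2\delta$, as required.
\end{proof}

For each level $l$, and each window $W$ of that level, put
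$$
\eta_l=\frac{r_l^2P}{u_l}=\frac{P}{r_lr_{l+1}(1+v_{l-1})},\qquad m(W)=\frac{2P}{r_l^2\,v(W)}\le\eta_l .
$$
Along a path of steps without repetitions, the losses $\ell$ of Lemma~\ref{lem:link} sum to at most $\eta_l$. Along a shortest path from a root to $W$ they increase geometrically, and sum to at most $m(W)$.

\begin{proposition}
\label{prop:cross}
Let $b_{l+2}<P\le b_l$. Let $W=[e,e']$ be a window of level $l+1$ with $2m(W)<\eps_{l+1}$. Then $h^1$ and $h^2$ cross $[e+m(W),e'-m(W)]$ during $[e-10\eta_l,e'+10\eta_l]$, and $\varpi$ is constant on the latter interval.
\end{proposition}

\begin{proof}
Write $h=h^l$, $\eta=\eta_l$ and $\eps=\eps_l$. The range of $P$ and \eqref{scales} give $40\eta\le\eps$ and $|U_l|\le\eta$. We first show that
\begin{equation}
\label{rigid}
h(\eps)\ge\eps-4\eta,\qquad h(T_l)\le T_l+4\eta .
\end{equation}
Let $[t_0,t_0+\eps]$ be a window reached from both roots. Since $h$ crosses $[T_l,T]$ by time $T$, Lemma~\ref{lem:link} gives $h\ge t_0+\eps-\eta$ at some time not later than $t_0+\eps$. If $h(\eps)<\eps-4\eta$, then $h$ crosses $[\eps-4\eta,\eps]$ during $[\eps,T]$. The lemma then gives $h\le t_0+\eps-3\eta$ at some time not earlier than $t_0+\eps$. So $z^l$ decreases by at least $2\eta u_l>P$, which is impossible.

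Likewise, $h$ crosses $[0,\eps]$ during $[0,T]$, so $h\le t_0+\eta$ at some time not earlier than $t_0$. If $h(T_l)>T_l+4\eta$, then $h\ge t_0+3\eta$ at some time not later than $t_0$, with the same contradiction. This proves \eqref{rigid}.

Suppose that $h$ crosses a subinterval $Y$ of a root of level $l$ between times $t_1$ and $t_2$. Integrating $\dot z^l$ over the times in $[t_1,t_2]$ with $h\in Y\setminus U_l$, we get $v_l(|Y|-|U_l|)\le v_l(t_2-t_1)+P$. Hence $|Y|\le t_2-t_1+2\eta$. With \eqref{rigid}, this yields
$$
h(\eps_{l+1}+10\eta)>\eps_{l+1}+3\eta,\qquad h(T_{l+1}-10\eta)<T_{l+1}-3\eta .
$$
Apply Lemma~\ref{lem:link} with $\tau=0$, and recall that $h^i(0)=0$ and $h^i(T)=T$. We find that both $h^i$ cross $[0,\eps_{l+1}]$ during $[0,\eps_{l+1}+10\eta]$, and cross $[T_{l+1},T]$ during $[T_{l+1}-10\eta,T]$. Now apply the lemma at level $l+1$, along a shortest path to $W$.

Finally, $2m(W)<\eps_{l+1}$ and \eqref{small} give $10\eta<P<g_{l+1}$. So the time interval does not contain $T-1$.
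\end{proof}

\subsection{Minimality}

\begin{proposition}
\label{prop:def}
If $P\ge\Pi$ and $0<P\le b_2$, then $\sum_k\Delta_k(U_k)\le P/2$.
\end{proposition}

\begin{proof}
Call $|\zeta^k(Y)|$ the \emph{amplitude} of $Y$, and put $\beta_k(Y)=2^{-k-2}\int_{\{h^k\in Y\}}(\dot z^k)^-$. Then $\sum_k\beta_k(U_k)\le\Pi/4$. The integral of $\dot z^k$ over $\{h^k\in Y\}$ equals the amplitude of $Y$. Hence, without any restriction on $\Pi$,
\begin{equation}
\label{crude}
\Delta_k(Y)\le3|\zeta^k(Y)|+\beta_k(Y).
\end{equation}
Suppose next that $h^k$ crosses an interval $Y\subset U_k$ during an interval of length at most $|Y|+d$ on which $\varpi$ is constant, with $d\ge0$. Between the two crossing times, use $\varpi(\dot z^k-v_k)^+-\sigma_k\ge\varpi(\dot z^k-v_k)$. Over the other times with $h^k\in Y$, the integral of $\sigma_k$ is at most $\beta_k(Y)$. Hence
\begin{equation}
\label{fine}
\Delta_k(Y)\le2v_kd+\beta_k(Y).
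\end{equation}

Choose $j\ge2$ with $b_{j+1}<P\le b_j$. Proposition~\ref{prop:cross} applies to windows of levels $j$ and $j+1$. Moreover, by \eqref{scales},
$$
\eps_{j+1}<\eta_j\le\eps_j/40,\qquad\eta_j\le\eta_{j-1}\le\eps_{j-1}/40 .
$$
In each $U_k$ we select disjoint intervals, called \emph{cores}. We apply \eqref{fine} to the cores and \eqref{crude} to the rest. The points of the rest that lie in windows of $U_k$ of level at least $j+2$ have total amplitude at most $\Sigma_{j+2}\le P/100$, summed over all $k$. We disregard them below. This disposes of all $k\ge j$.

Let $k\le j-1$. Among the windows of levels $k+2,k+4,\dots$ not exceeding $j$, consider the maximal ones. There are at most $r_j$ of them, and there are none unless $k\le j-2$. Each such window $[e,e']$ begins and ends with windows $W$ and $W'$ of level $j$, possibly equal. By Proposition~\ref{prop:cross}, $h^k$ crosses $[e+m(W),e'-m(W')]$ during $[e-10\eta_{j-1},e'+10\eta_{j-1}]$, where $\varpi$ is constant. If $W\ne W'$, the two times used are in the right order, because $2\eps_j+20\eta_{j-1}<\eps_{j-1}$.

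If $j-k$ is even, take these intervals as cores. Then $d\le22\eta_{j-1}$, and each omitted end has amplitude at most $2P/r_j^2$.

If $j-k$ is odd, remove instead a length between $\eta_j$ and $2\eta_j$ at each end of $[e,e']$, so that the cut points lie in no window of level $j+1$. This is possible since $\eps_{j+1}<\eta_j$. For these cores $d\le24\eta_{j-1}$. Apart from windows of level $j+1$, each omitted end has amplitude at most $2\eta_jv_{j-1}$. It remains to treat the windows $W$ of level $j+1$ outside these cores. If $2m(W)<\eps_{j+1}$, Proposition~\ref{prop:cross} gives a core in $W$ with $d\le21\eta_j$. Otherwise we select none. In both cases the omitted amplitude is at most $4P/r_{j+1}^2$.

Recall that $r_{l+1}v_{l-1}\eta_l\le P/r_l$. Apart from $\beta_k$ and the disregarded points, the contribution of each $k\le j-1$ is at most
$$
48r_jv_{j-2}\eta_{j-1}+\frac{12P}{r_j}+12r_jv_{j-1}\eta_j+42r_{j+1}v_{j-1}\eta_j+\frac{12P}{r_{j+1}}\le\frac{70P}{r_{j-1}} .
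$$
Since $r_{j-1}\ge1000j$, the total is at most $P/4+3P/100+7P/100<P/2$.
\end{proof}

\begin{theorem}[Nowhere Lipschitz minimizers]
\label{thm:sing}
Let $\tau_1/\tau_2$ be irrational and not badly approximable. For a dense set of $T$ in $(\tau_1+2\tau_2,\infty)$, there is a problem \eqref{P} satisfying $(A_1)$--$(A_3)$, with $N=5$ and $\theta=0$, such that no minimizer is Lipschitz on any nondegenerate subinterval of $[0,T]$.
\end{theorem}

\begin{proof}
The interval $(T_*,T^*)$ was arbitrary, so it suffices to treat the problem constructed above. Let $J(x)\le J(\bar x)$. By \eqref{split} and \eqref{crude},
$$
\Pi\le\sum_k\Delta_k(U_k)\le3\Sigma_3+\Pi/4,
$$
so $\Pi<b_2$. Letting $P$ decrease to $\Pi$ in Proposition~\ref{prop:def}, we obtain $\Pi\le\sum_k\Delta_k(U_k)\le\Pi/2$. Hence $\Pi=0$ and $J(x)=J(\bar x)$. Thus $\bar x$ is a minimizer, and every minimizer has $\Pi=0$.

For a minimizer we may therefore use Proposition~\ref{prop:cross} with $l=j-1$ and $P=\eps_j$. Near each window of level $j$,the component $z^j$ increases by at least $u_j\eps_j/2$ in time at most $2\eps_j$. The windows become dense and $u_j\to\infty$, which proves the theorem.
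\end{proof}

Lemma~\ref{lem:dio} and Theorems~\ref{thm:reg} and~\ref{thm:sing} together give the main result.

\begin{theorem}[Diophantine criterion]
\label{thm:main}
For $\tau_1,\tau_2>0$, the following are equivalent:
\begin{enumerate}
\item for all $N$, $T$, $\theta$, $\alpha$ and every $L$ satisfying $(A_1)$--$(A_3)$, every minimizer of \eqref{P} is Lipschitz;
\item every such problem has a minimizer that is Lipschitz on some nondegenerate subinterval of $[0,T]$;
\item $\tau_1/\tau_2$ is rational or badly approximable.
\end{enumerate}
For arbitrary delays, the conclusion of item 1 holds for all $T$ outside a null set that depends only on the delays.
\end{theorem}

\section{Conclusion}
\label{sec:conc}

With equal delays and a constant initial function, the regularity of autonomous problems reduces to the classical theory. With the two different delays of \cite{BT}, and under $(A_1)$--$(A_3)$, it depends on the arithmetic of the delays and of the final time. For nonexceptional final times, an exact penalty gives Lipschitz minimizers. For $C^1$ Lagrangians of the class, this justifies the Euler--Lagrange equations with no growth bound on the derivatives in the state, and gives a DuBois--Reymond condition. If the ratio of the delays is irrational and not badly approximable, even partial regularity fails for suitable final times.

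Three questions are not settled here. The Lagrangian of Theorem~\ref{thm:sing} is locally Lipschitz, as in the Clarke--Vinter theorem, but it is not $C^1$; we do not know whether a smooth one exists. We have not shown that every exceptional final time carries a singular minimizer. Finally, $(A_3)$ is needed in our proof to bound the mean energy, and we have not decided whether Theorem~\ref{thm:reg} holds without it.

\end{document}
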